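# How Many Variables Must Be Measured to Establish a Cause?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the conditional independence relations among n variables imply, given the Markov and Faithfulness conditions, that A causes B. We ask how many of these variables must be measured to reach that conclusion when the rest are left latent. We assume acyclic structures, no selection bias, and exact independence facts. Let d be the largest number of direct causes of a variable or, if some variables cannot be measured at all, one less than the largest size of a confounded component together with its parents.

We prove that some O(d⁴ + d³ log n / log log n) of the variables always suffice, and that (1 − o(1)) log n / log log n can be necessary even when d = 2. If the relations imply that A does not cause B, then 3d² + 2 variables suffice. The proofs rest on a result that needs no sparsity. Every arrowhead in the complete output of the FCI algorithm follows from the Markov condition and two instances of Faithfulness, and every tail oriented in its first phase follows from three. Both numbers are optimal.

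## 1 Introduction

Anyone who plans an observational study, whether in epidemiology, economics or biology, has to decide what to measure. Whatever is left out becomes a latent variable, and each omission can destroy the independence relations on which a causal inference would depend.

Spirtes (1991) showed that such relations can imply that A causes B even when latent variables are allowed, and introduced the Fast Causal Inference (FCI) algorithm to find these implications. From an example he drew a piece of advice about design: measure possible causes of A as well as possible mediators. This leaves open how many are needed. The later theory (Zhang 2008) says exactly which orientations follow from the variables that have been measured. But it propagates orientations from edge to edge, so a single conclusion can appear to depend on nearly all of the variables and on equally many independencies.

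We will prove in Theorem 1 that, however long the propagation, an arrowhead never depends on more than two independencies. We will then determine how large a study must be in a sparse system. Ruling out a cause takes a number of variables that is independent of n (Theorem 2). Establishing one takes, in the worst case, on the order of log n / log log n (Theorems 3 and 4). These are existence results: the variables are selected with knowledge of the independence relations, although the conclusion then rests on the selected variables alone. The proofs are given in the Appendix.

## 2 Directed Acyclic Graphs and Studies

Let G be a directed acyclic graph over **V**. We say that X **causes** Y if there is a directed path from X to Y. An(**T**) denotes the ancestors of **T**, including **T** itself, and **T** is **ancestral** if An(**T**) = **T**. A subset **O** of **V**, of size n, consists of the variables that can be measured.

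We write X ⊥ Y | **Z** if **Z** d-separates X from Y in G, and call this an **independence**. For a distribution that is Markov and faithful to G, these are its conditional independence relations. For **S** ⊆ **O**, let I(G,**S**) be the set of independencies that mention only members of **S**.

A **study** is a subset **S** of **O**. A **rival** for **S** is a directed acyclic graph G′, over **S** and any number of other variables, with I(G′,**S**) = I(G,**S**). Rivals need not be sparse. The study **establishes** a claim about which of its members cause which if the claim is true in every rival. Any larger study then establishes it too. A claim is **entailed** if **O** establishes it.

We also need a finer notion. A claim **follows from** a set J of independencies **within S** if J ⊆ I(G,**S**) and the claim is true in every G′ with

J ⊆ I(G′,**S**) ⊆ I(G,**S**).

The second inclusion is required by the Markov condition: G′ predicts no independence that fails. The first is Faithfulness for the members of J alone, so every other independence may be a coincidence. A claim that follows from some J within **S** is established by **S**.

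## 3 Ancestral Graphs

The **maximal ancestral graph** (MAG) of G over **O** joins X and Y if no subset of **O** separates them. The edge is X → Y if X causes Y, and X ↔ Y if neither causes the other. In the latter case X and Y are **spouses**. The MAG has the same separations and ancestor relations on **O** as G. The MAGs of the rivals for **O** will be called the **members** of the class.

A **collider path** is a path on which every interior vertex is a collider. Let **T** be ancestral. The **district** of X in **T** is its connected component under the bidirected edges within **T**. The **family** of X in **T** is that district together with its parents. The graph **T**ᵃ joins two vertices if they share a family, or equivalently if a collider path in **T** joins them. If X has no child in **T**, its neighbors in **T**ᵃ are the rest of its family.

Let d + 1 be the largest size of a family in **O**, and assume d ≥ 1. This number is the same in every member (Lemma 1). If **O** = **V**, then d is the largest number of parents of a vertex of G.

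The **partial ancestral graph** π has the adjacencies common to the members. An end of an edge carries a tail or an arrowhead if all members agree on it, and a circle otherwise. We write ∗ for an unspecified mark.

A path is **uncovered** if vertices two steps apart on it are nonadjacent, and **semi-directed** if no arrowhead on it points back toward its start. A path ⟨D,Q₁,…,Qₖ,X,Y⟩ with k ≥ 1 is **discriminating** for X if D is not adjacent to Y and every Qᵢ is a collider on the path and a parent of Y.

FCI starts with circles everywhere. Its **first phase** applies R0 and then exhausts R1–R4.

- **R0.** Orient every unshielded collider.
- **R1.** If X ∗→ Y ∘–∗ Z, with X and Z nonadjacent, orient Y → Z.
- **R2.** If X → Y ∗→ Z or X ∗→ Y → Z, and X ∗–∘ Z, orient X ∗→ Z.
- **R3.** If X ∗→ Y ←∗ Z and X ∗–∘ W ∘–∗ Z, with X and Z nonadjacent, and W ∗–∘ Y, orient W ∗→ Y.
- **R4.** If ⟨D,Q₁,…,Qₖ,X,Y⟩ is discriminating and X ∘–∗ Y, orient X → Y if X is a noncollider on that path in the MAG, and Qₖ ↔ X ↔ Y otherwise.

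Its **second phase** repeatedly changes X ∘→ Z to X → Z in the following cases.

- **R8.** X → Y → Z for some Y.
- **R9.** There is an uncovered semi-directed path from X to Z whose second vertex is neither Z nor adjacent to Z.
- **R10.** Y → Z ← Y′, and there are uncovered semi-directed paths from X to Y and to Y′ whose second vertices are distinct and nonadjacent.

Call an edge **firm** if it is X → Y after the first phase, and **forward** if it is X → Y or X ∘→ Y in π. A **bucket** is a connected component of the ∘–∘ edges of π. We use the following published facts.

**(F1)** In a MAG, or in a directed acyclic graph, X ⊥ Y | **Z** if and only if **Z** separates X from Y in An({X,Y} ∪ **Z**)ᵃ. Two vertices of a MAG are adjacent if and only if they are adjacent in An({X,Y})ᵃ. (Richardson and Spirtes 2002.)

**(F2)** Two MAGs have the same separations if and only if they have the same adjacencies and unshielded colliders, and agree on whether X is a collider on each path that is discriminating for X in both. (Spirtes and Richardson 1997.)

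**(F3)** The two phases produce π. Its edges are of the forms →, ∘→, ↔ and ∘–∘. (Zhang 2007, 2008.)

**(F4)** If P ∗→ X in π, then P is outside the bucket of X, and P ∗→ W for every W in that bucket. If one of these edges is forward, all are. (This is Lemma A.1 of Zhang 2008, applied along paths of ∘–∘ edges.)

**(F5)** Every bucket is chordal. Turning each ∘→ into →, and orienting the buckets in any way without cycles or unshielded colliders, gives a member. We call such members **canonical**. (Zhang 2008, Theorem 2.)

**(F6)** A chordal graph has such an orientation in which any given clique comes first, in any given order. Every vertex of a chordal graph either is **simplicial**, meaning that its neighbors are pairwise adjacent, or lies on a chordless path between two simplicial vertices. (The first statement is standard. The second is due to Farber and Jamison 1986.)

## 4 Two Independencies

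**Theorem 1:**

(a) If C ∗→ A in π, then "A does not cause C" follows from at most two independencies, within a study of at most 3d + 1 variables.

(b) If X → Y is firm, then "X causes Y" follows from at most three independencies, within a study of at most 4d + 2 variables.

The numbers two and three cannot be reduced, even within **O**.

For example, let X₁ → V₁ ← X₂ and V₁ → V₂ → … → V₁₀₀. FCI reaches the last edge through 99 applications of R1. But that edge follows from X₁ ⊥ X₂ and X₁ ⊥ V₁₀₀ | V₉₉, within a study of four variables. Theorem 1 says that a shortcut always exists, whatever the confounding and however the rules are interleaved.

## 5 The Size of a Study

**Theorem 2:** If it is entailed that A does not cause B, then a study of at most 3d² + 2 variables establishes this.

**Theorem 3:** If n ≥ 16 and it is entailed that A causes B, then a study of

O(d⁴ + d³ log n / log log n)

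variables establishes this. If every variable has at most Δ neighbors in **O**ᵃ, then O(d⁴ + dΔ) variables suffice. The implied constants are absolute.

Theorem 3 covers every entailed causal relation, whether or not it appears as a directed path in π. The idea is to follow a causal pathway from A until it reaches a variable with few neighbors, and then to jump to B by measuring those neighbors. Since every variable has few parents, a variable with few children can be reached in few steps.

**Theorem 4:** For every k ≥ 4 there is a graph with **O** = **V**, n = k^(k+2) − 1 and d = 2 in which it is entailed that A causes B, but no study of at most k variables establishes this.

Here k = (1 − o(1)) log n / log log n, and other values of n are obtained by adding isolated vertices. So for every fixed bound d ≥ 2, the worst-case size of the smallest study is Θ(log n / log log n). In this example, mediators must be measured at every depth of the system.

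Finally, Theorem 1 does not extend from edges to arbitrary causal claims.

**Theorem 5:** For every odd n ≥ 7 there is a graph with **O** = **V** in which it is entailed that A causes B, but this does not follow within **O** from fewer than (n − 5)/2 independencies.

## 6 Open Questions

Question 1: What is the best dependence on d in Theorems 2 and 3?

Question 2: For fixed d, can a smallest study be found from π in polynomial time?

Question 3: Do the bounds survive selection bias or feedback?

## 7 Historical Note

The FCI algorithm and the question of design come from Spirtes (1991). Arrowhead completeness is due to Ali, Richardson, Spirtes and Zhang (2005), and full completeness to Zhang (2007, 2008).

The two-step inference behind Theorem 1 is old. It appears in the "genuine causes" of Pearl and Verma (1991), the Y structures of Mani, Spirtes and Cooper (2006), and the covariate selection rules of Entner, Hoyer and Spirtes (2013). The closest earlier result is that of Claassen and Heskes (2011). They derive the orientations of FCI by chaining logical statements obtained mainly from the two inferences in our Lemma 2, which go back to Spirtes, Meek and Richardson (1999). They do not bound the length of a chain.

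Ramsey, Spirtes and Zhang (2006) isolate the parts of Faithfulness needed for a whole graph without latent variables, whereas we count the instances needed for one conclusion. Also without latent variables, Shiragur, Zhang and Uhler (2024) and Franquesa Monés, Zhang and Uhler (2026) reduce the total number of tests used in learning a graph. Their use of tests relative to ancestral sets is related to our relation ≪.

Our tight sets correspond to the parametrizing sets of Hu and Evans (2020). Graphical conditions for entailed causes are discussed by Roumpelaki et al. (2016) and by Mooij and Claassen (2020). We do not rely on these, and derive the form we need (Lemma 7) from (F3).

# Appendix

## A.1 Separation

A set **K** is **tight** if no two of its members X and Y are separated by any set containing **K** \ {X,Y}. Families, cliques and the vertex sets of collider paths are tight, because any two of their members are joined by a collider path inside the set.

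**Lemma 1:** In a MAG, if **K** is tight and X ∈ **K** has no child in An(**K**), then **K** lies in the family of X in An(**K**). Hence d + 1 is the largest size of a tight set, and is the same in every member.

Proof. The rest of An(**K**) does not separate X from any other Y ∈ **K**. By (F1), X and Y are adjacent in An(**K**)ᵃ. Q.E.D.

**Lemma 2:** Suppose that I(G′,**S**) ⊆ I(G,**S**), and that X ⊥ Y | **Z** belongs to I(G′,**S**).

(a) If no proper subset of **Z** separates X from Y in G, then **Z** ⊆ An({X,Y}) in G′.

(b) If C ∈ **S** and X ⊥ Y | **Z** ∪ {C} fails in G, then C ∉ An({X,Y} ∪ **Z**) in G′.

Proof. By (F1), the separation in G′ survives deleting the members of **Z** outside An({X,Y}). It also survives adding a vertex of An({X,Y} ∪ **Z**). Q.E.D.

Say that W **screens** X from Y if W belongs to a minimal set separating them. By Lemma 2(a), measuring X, Y and that set establishes that W causes X or Y.

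**Lemma 3:** Any two nonadjacent vertices are separated by a set of size at most d. Moreover W screens X from Y, with a set of size at most d, in each of these cases:

(a) ⟨X,W,Y⟩ is an unshielded noncollider;

(b) in some member there is a directed path from X to Y on which W ≠ X is the only vertex adjacent to Y.

Proof. One of two nonadjacent vertices X and Y has no child in An({X,Y}). By (F1), the rest of its family there separates them. In case (a), every separating set contains W. In case (b), Y has no spouse in An(Y), so the set just described consists of the parents of Y. Any separating subset of it must block the path, and so contains W. Q.E.D.

## A.2 Arrowheads and Firm Edges

Fix a member M. Write X ≪ Y if there is an ancestral set **T** containing X such that (**T** ∪ An(Y))ᵃ has an edge between two members of **T** that **T**ᵃ lacks. Two properties follow from the definition and (F1).

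(i) If X ≪ Y, X′ ∈ An(X) and Y ∈ An(Y′), then X′ ≪ Y′.

(ii) If nonadjacent vertices X and X′ are joined by a collider path whose interior lies in An({X,X′,Y}), then W ≪ Y for every W ∈ An({X,X′}). In particular, an unshielded collider X ∗→ Y ←∗ X′ gives X ≪ Y.

**Lemma 4:** If D ∗→ A in M and D ≪ A, there is an independence X ⊥ Y | **Z** that mentions at most 2d variables, D among them, such that X ⊥ Y | **Z** ∪ {C} fails for every descendant C of A.

Proof. Let **T** witness D ≪ A, and let **U** = **T** ∪ An(A). Enlarge **T** to a maximal ancestral subset of **U** for which **T**ᵃ is not an induced subgraph of **U**ᵃ. Choose V ∈ **U** \ **T** with **T** ∪ {V} ancestral. Let **K** be the family of V in that set, without V. By maximality, (**T** ∪ {V})ᵃ is induced in **U**ᵃ. So **K** is not complete in **T**ᵃ.

We claim that D ∈ **K**. Take a directed path V = V₁ → … → Vₘ = A, which lies outside **T**. D is adjacent to Vₘ in **U**ᵃ. Suppose it is adjacent to Vᵢ₊₁ there. By maximality it is also adjacent to Vᵢ₊₁ in (**T** ∪ An(Vᵢ₊₁))ᵃ, where Vᵢ₊₁ has no child. So D and Vᵢ both lie in the family of Vᵢ₊₁, and they are adjacent in **U**ᵃ. By induction D is adjacent to V in **U**ᵃ, and hence in (**T** ∪ {V})ᵃ. This proves the claim.

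Let X ∈ **K** have no child in An(**K**), and let **F** be its family there. Since **F** is complete in **T**ᵃ, there is some Y ∈ **K** \ **F**. Put **Z** = (**K** ∪ **F**) \ {X,Y}. Then X ⊥ Y | **Z** by (F1), and |**K** ∪ **F**| ≤ 2d. On the other hand, X and Y are joined by a collider path with interior in **Z** ∪ {V}. This path is open given **Z** and any descendant of V. Q.E.D.

A **lead** is a path D ∗→ V₁ → … → Vₘ → Vₘ₊₁ in M, with m ≥ 1, such that

1. D ≪ V₁;
2. Vᵢ ≪ Vᵢ₊₁ fails for every i ≤ m;
3. Vₘ is the only vertex of the path adjacent to Vₘ₊₁.

No Vᵢ is an ancestor of D, because the first edge is into V₁.

**Lemma 5:** If C ∗→ A in π, then either C ≪ A, or C → A is the last edge of a lead.

Proof. We use induction on the order in which the first phase places arrowheads.

*R0 and R3.* Property (ii) gives C ≪ A. For R3, note that C is the middle of an unshielded noncollider, and so is an ancestor of one of its ends.

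*R1.* We have E ∗→ C → A with E and A nonadjacent. Suppose C ≪ A fails. If E ≪ C, these three vertices form a lead. Otherwise E → C ends a lead, and we append A. If a vertex W before E were adjacent to A, the edge would be into A. Then W ∗→ A ← C would be unshielded, contrary to (ii). So we have a lead.

*R2.* We have C → E ∗→ A or C ∗→ E → A, with both arrowheads already placed. Suppose C ≪ A fails. In the first case (i) excludes E ≪ A, so E → A in M by induction. In the second case (i) excludes C ≪ E, so C → E in M. Either way C → E → A in M, and by (i) neither C ≪ E nor E ≪ A holds. Thus C → E ends a lead. Replace E by A. If a vertex W before C were adjacent to A, then W ∗→ A ← E would be unshielded, contrary to (ii). So we again have a lead.

*R4.* If X is a collider, (ii) applied to D and Y gives Qₖ ≪ X and Y ≪ X. The only other new arrowhead is at Y. The argument for R2 applies to it, since X ∗→ Qₖ → Y. Q.E.D.

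**Lemma 6:** If a lead starts at D and ends with C → A, then C screens D from A, with a set of size at most d.

Proof. Let **T** = An({D,A}), in which A has no child. Suppose A has a spouse W in **T**. Then W is an ancestor of D and of no Vᵢ, and no Vᵢ is an ancestor of W. If W ↔ Vᵢ₊₁, then (ii) and condition 2 make W adjacent to Vᵢ, so W ↔ Vᵢ. By induction W ↔ V₁. Hence D is in the family of A in **T**. This contradicts (F1), because D and A are nonadjacent.

So the neighbors of A in **T**ᵃ are its parents, and they separate it from D. A minimal separating subset must block the lead, and by condition 3 it contains C. Q.E.D.

**Proof of Theorem 1.** (a) If C ≪ A, apply Lemma 4 and Lemma 2(b). Otherwise take a lead D ∗→ V₁ → … → C → A. Lemma 4, applied to its first edge, gives an independence from which it follows that C does not cause D. Lemma 6 gives a second, from which it follows that C causes D or A. So C causes A, and A does not cause C. At most 2d + d + 1 variables are involved.

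(b) Suppose R1 oriented the edge, from D ∗→ X. Part (a) excludes that X causes D, and X screens D from Y by Lemma 3(a). This uses one further independence and at most d + 1 further variables.

Suppose instead that R4 oriented it, from ⟨D,Q₁,…,Qₖ,X,Y⟩. Use part (a) for D ∗→ Q₁, together with an independence D ⊥ Y | **Z** with |**Z**| ≤ d. The set **Z** contains Q₁,…,Qₖ and X, as one sees by successively blocking the paths ⟨D,Q₁,…,Qᵢ,Y⟩ and then the whole path.

Let G′ have these independencies and no false ones within the study, and work in its MAG over **Z** ∪ {D,Y}. There **K** = {Q₁,…,Qₖ,X} and **K** ∪ {D} are still tight, and every member of **K** is still adjacent to Y. Choose vertices T and T′ of **K** with no child in An(**K**), where T is a descendant of Q₁ and T′ is a descendant of X. By Lemma 1 they are in the same district of An(**K**).

Since Q₁ is not an ancestor of D, T has no child in An(**K** ∪ {D}) either. By Lemma 1, D is in the family of T there. So there is a collider path from D that is into T′. It cannot pass through Y, since its initial part would connect D to Y given **Z**. For the same reason the edge between T′ and Y cannot be into T′. Hence T′ → Y, and X causes Y.

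Optimality is proved in Section A.5. Q.E.D.

**Proof of Theorem 2.** Take a canonical member with A first in its bucket. Every arrowhead at A in this member is also in π. The vertex A has no child in An({A,B}). Let **K** be the rest of its family there, and consider Y ∈ **K** ∪ {B}.

If Y is adjacent to A, then Y ∈ **K** and Y ∗→ A, and we measure the study given by Theorem 1(a). If not, the neighbors of A in An({A,Y})ᵃ form a subset of **K** that separates A from Y. We also measure **K**, A and B. The total is at most d(3d − 1) + d + 2 = 3d² + 2.

Suppose a rival had a directed path from A to B. The first member Y of **K** ∪ {B} on it would be an effect of A that no subset of **K** separates from A. Both cases exclude this. Q.E.D.

## A.3 Entailed Causes

Let **Causes** consist of B and its entailed causes.

**Lemma 7:** **Causes** can be ranked so that each X ≠ B in it is of one of two types.

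1. There is a firm edge X → Y with Y ∈ **Causes**.
2. There are two uncovered semi-directed paths from X, with distinct nonadjacent second vertices, that end at members of **Causes** of lower rank.

Proof. Start from {B}, and repeatedly add any vertex that satisfies 1 or 2 relative to the vertices already added. Call the result **C**, ranked by order of addition. Then **C** ⊆ **Causes**. For type 2, this is because the unshielded triples at X and along both paths are noncolliders, so every member directs one of the paths away from X.

If X → Y in π and Y ∈ **C**, then X ∈ **C**. This follows by induction on the time at which the tail is oriented. R1 and R4 give type 1. For R8, use the induction hypothesis twice. For R9, use type 2 with the edge itself as one path. For R10, use the hypothesis and then type 2.

Now extend a member by new vertices F, F′ and B⁺, with B → F → F′, and with B⁺ a child of every other vertex except F. Let π⁺ be the partial ancestral graph of the extension.

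Adding a childless vertex with prescribed parents preserves equivalence, by (F2). Indeed such a vertex can occur on a discriminating path only as its last vertex, and its predecessor is then a noncollider. So all members extend to equivalent MAGs. Conversely, every MAG equivalent to the extension comes from a rival for **O**. Hence π⁺ agrees with π on **O**.

By R0, every edge at B⁺ has an arrowhead there in π⁺. The triples ⟨B⁺,B,F⟩, ⟨B,F,F′⟩ and ⟨F,F′,B⁺⟩ are unshielded noncolliders, so it is entailed that B causes B⁺. Thus X → B⁺ in π⁺ for every X ∈ **Causes**.

We show that X ∈ **O** and X → B⁺ in π⁺ imply X ∈ **C**, by induction on the time at which this tail is oriented. Let X ≠ B. The only vertex not adjacent to B⁺ is F.

- R1 and R9 would need X to be adjacent to F, which it is not.
- R4 would need a discriminating path starting at F. Its second vertex cannot be B, since B → F in the extension. It cannot be F′, whose only other neighbor is B⁺.
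- R8 gives X → Y in π with Y ∈ **C**, so X ∈ **C**.
- R10 gives two semi-directed paths, which cannot pass through B⁺. Each stays in **O** and ends in **C**, or else goes to F′ through B and can be cut at B. So X is of type 2. Q.E.D.

Fix a bucket **L**. An **exit** is a forward edge from a vertex of **L** to a vertex of **Causes**. A **bridge** is a sequence X₀,X₁,…,Xₖ₊₁, with k ≥ 1, such that

1. consecutive vertices are adjacent, and vertices two steps apart are distinct and nonadjacent;
2. X₁,…,Xₖ are in **L**;
3. X₀ and Xₖ₊₁ are in **Causes**, and each is either in **L** or attached by an exit.

Since **L** is chordal, the part of a bridge inside **L** is a chordless path.

**Lemma 8:** For each interior vertex Xⱼ of a bridge, O(d) variables establish that either Xⱼ ∈ An(X₁) and X₁ causes X₀, or Xⱼ ∈ An(Xₖ) and Xₖ causes Xₖ₊₁. In particular Xⱼ ∈ **Causes**.

Proof. Keep only the vertices with indices 0, 1, 2, j−1, j, j+1, k−1, k and k+1. In each consecutive triple of the kept vertices, the middle one screens the other two, with a set of size at most d. For three consecutive indices this is Lemma 3(a). Any other triple lies in **L**, and its middle vertex is next to one of the other two on the bridge. Put the remaining one first in **L**. This directs the chordless path, and Lemma 3(b) applies.

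Measure these vertices and sets. In a rival, Xⱼ causes one of its two kept neighbors. That neighbor does not cause Xⱼ, so it causes the next kept vertex, and so on to the end. Q.E.D.

By (F4), a directed path in a canonical member never returns to a bucket that it has left. The edge by which it returned would come from a parent of the whole bucket, giving a cycle.

**Lemma 9:** For each X ≠ B in **Causes** there are at most six exits from its bucket, and O(d) variables that establish the following: for one of these exits, from P to Y, we have X ∈ An(P) and P causes Y.

Proof. Let **L** be the bucket of X, and **H** = **L** ∩ **Causes**. B is not in **L**, since putting it first would give a member in which X does not cause B.

A vertex of type 2 in **H** is interior to a bridge whose ends in **L**, if any, have lower rank. To see this, cut each of its two paths just after it first leaves **L**. The discarded edges are directed by R1, so the new end is in **Causes**.

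Call a vertex of **H** *anchored* if it is of type 1, or is interior to a bridge with both ends outside **L**. By Theorem 1(b) and Lemma 8, the lemma holds for anchored vertices with at most two exits.

Next let X be simplicial in **H** but not anchored. Its two neighbors on its bridge are nonadjacent members of **Causes**. So one of them, Y, is outside **L**, and the other is in **H**. Among the vertices of **L** not adjacent to Y, let **Γ** be the connected component containing the latter neighbor. Let R have lowest rank in **Γ** ∩ **H**.

We claim that R is anchored. If it is of type 2, follow its bridge from R in either direction. By the choice of R, it does not end in **Γ**. So it either takes an exit from **Γ**, or reaches a first vertex of **L** adjacent to Y. In the latter case, cut it there and append Y. The appended edge is an exit: an arrowhead at its end in **L** would, by (F4), give Y ∗→ X. We obtain a bridge through R with both ends outside **L**, proving the claim.

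Now Y, followed by a shortest path from X to R through **Γ**, is a bridge. By Lemma 8, O(d) variables establish that X causes Y or R. So three exits suffice for X.

Finally, by (F6), any other vertex of **H** is interior to a bridge whose ends are simplicial in **H**. Six exits suffice for it. Q.E.D.

## A.4 Small Studies

**Lemma 10:** In a member, let **U** be ancestral and let ρ be a directed path in **U** from X to Y ≠ X. There is a child W of X on ρ such that X, Y and the neighbors of X in **U**ᵃ establish W ∈ An({X,Y}).

Proof. We use induction on the length of ρ. If Y is adjacent to X, take W = Y. Otherwise the neighbors of X in An(Y)ᵃ separate X from Y. Let Y′ be the last of these neighbors on ρ. By (F1), every separating subset of them contains Y′, so Y′ screens X from Y. Now apply the induction hypothesis to the part of ρ that ends at Y′. Q.E.D.

A **forward path** is a path made of forward edges. It is directed in every canonical member.

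**Lemma 11:** Let P₀,…,Pᵣ be a forward path, and let W be a child of Pᵣ in a canonical member. If some Pᵢ is not adjacent to W, then some edge Pⱼ → W is firm. This always happens if r = d.

Proof. Choose j such that Pⱼ is adjacent to W and Pⱼ₋₁ is not. Then Pⱼ → W in the member, and R1 orients this edge if R4 has not already done so. For the last statement, every Pᵢ adjacent to W is a parent of W, and W has at most d parents. Q.E.D.

From now on let M be a canonical member in which **U** = An(B) is as small as possible. Note that **Causes** ⊆ **U**. A **window** is a forward path with d edges that ends in **U**.

**Lemma 12:** For any window and any integer k ≥ 2, O(d logₖ n + d²k) variables establish that some vertex of the window is an ancestor of B. If **O**ᵃ has maximum degree Δ, then O(Δ) variables suffice.

Proof. Let the window end at X, which we may assume is not B. Suppose X has δ neighbors in **U**ᵃ. We first show that O(d + δ) variables suffice. This gives the second statement, since d ≤ Δ. Let **L** be the bucket of X.

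*Case 1: X has a child in* **U** \ **L**. Apply Lemma 10 to a directed path from X to B through that child. The resulting W is outside **L**, so X ∗→ W in π. Add the study of Theorem 1(a), which excludes that W causes X. Then W ∈ An(B) is established. By Lemma 11 and Theorem 1(b), O(d) further variables establish that a vertex of the window causes W.

*Case 2: X has no such child.* Call a vertex of **U** ∩ **L** an *outlet* if it is B or has a child in **U** \ **L**. Let **F** be the set of second vertices of chordless paths in **U** ∩ **L** from X to an outlet.

We may reorient the edges within **U** ∩ **L** in any way that has no cycles or unshielded colliders. The result is a canonical member in which **U** is still ancestral. By (F1), **U**ᵃ is unchanged.

Suppose **F** is complete. Reorient with **F** first and X next. A shortest directed path from X to an outlet would be chordless, and so would start with an edge from X into **F**. There is no such edge, so X is no longer an ancestor of B. This contradicts the minimality of **U**.

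Hence **F** contains nonadjacent vertices W₁ and W₂. Reorient with X first. The two chordless paths become directed, and each continues to B without returning to **L**. Apply Lemma 10 to both. If either application gives a vertex outside **L**, finish as in Case 1. Otherwise they give W₁ and W₂, so each Wᵢ is established to be in An({X,B}). By Lemma 3(a), O(d) further variables establish that X causes one of them. That one does not cause X, so X causes B.

It remains to move the window to a vertex of small degree. Let W ∈ **U** be a child of X in M. By Lemma 11 and Theorem 1(b), O(d) variables establish that a vertex of the window causes W. There is also a window that ends at W and otherwise uses only old vertices. If the edge from X to W is forward, append W and drop the first vertex. Otherwise replace X by W, using (F4).

Let **N**ₜ be the set of vertices reached from X by directed paths of length t in **U**. If every vertex of **N**ₜ has at least dk children in **U**, then |**N**ₜ₊₁| ≥ k|**N**ₜ|, because each vertex has at most d parents. So within logₖ n steps we can reach a vertex with fewer than dk children in **U**. It lies in at most dk families, and so has at most d²k neighbors in **U**ᵃ. Move the window there and apply the first part of the proof. Q.E.D.

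**Proof of Theorem 3.** Say that Y is *beyond* X if it is outside the bucket of X and is a descendant in M of a vertex in that bucket. By (F4), this is a strict partial order. For each vertex of **Causes** other than B, fix its exits and its study from Lemma 9.

*Step 1.* For a forward edge from P to X, let **N**(P,X) be the set of members of **Causes** that are beyond X and adjacent to P. The edges from P to this set are forward.

Apply Lemma 9 to A, and consider one of its exits, from P to X. Suppose **N**(P,X) is not complete. Choose nonadjacent Y and Y′ in it such that **N**(P,Y) and **N**(P,Y′) are both complete. This is possible because, if either is not, we can pass to a nonadjacent pair inside that strictly smaller set. By Lemma 3(a), P screens Y from Y′, so we may replace the exit by the edges from P to Y and to Y′.

We obtain O(d) variables and at most twelve forward edges from P to X, each with X ∈ **Causes** and **N**(P,X) complete. In every rival, one of these edges has A ∈ An(P) and P ∈ An(X). It therefore suffices to establish, for each such edge, that if P causes X then P causes B.

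*Step 2.* Fix such an edge. Call X and the members of **N**(P,X) *junctions*. There are at most d + 1 of them, since **N**(P,X) ∪ {P} is a clique. Call the other members of **Causes** beyond X *loose*. They are not adjacent to P, and by (F4) neither is any vertex in their buckets.

If a loose vertex has an exit that leads to a loose vertex, fix one such exit and call it the *continuation* of that vertex. From each loose endpoint of an exit of a junction, follow continuations for d steps, or until there is none. Call the result a *run*. There are at most 6(d + 1) runs. A run of fewer than d steps ends either at B or at a vertex all of whose exits lead to junctions.

In a run of d steps, the initial vertices of the d continuations, followed by the last vertex of the run, form a window by (F4). Measure P, the junctions, the vertices of the runs and their continuations, and the following studies:

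1. the study of Lemma 9 for each junction and for the last vertex of each run, other than B;
2. the study of Theorem 1(b) for each firm edge into either end of a continuation used in a run;
3. the study of Lemma 12 for the window of each run of d steps.

*Step 3.* Take a rival in which P causes X. Call a vertex *reached* if it ends a forward path from P whose vertices are all measured and are descendants of P in the rival. Then X is reached.

Suppose Y is reached and its study from Lemma 9 is measured. For one of its exits, from Q to Y′, both Q and Y′ are descendants of Y in the rival. Replace Y by Q at the end of the path, using (F4), and append Y′. This shows that Y′ is reached.

Suppose instead that Y is reached and a run continues from Y by the exit from Q to Y′. By (F4), Q is a child in M of the predecessor of Y on the path, and Q is not adjacent to P. By Lemma 11 and item 2, Q is reached. The same argument then shows that Y′ is reached.

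Starting at X, we thus reach vertices that lie ever further beyond it. The process ends only at B, or after a run of d steps. In the latter case every vertex of the window of that run is a descendant of P, and by item 3 one of them is an ancestor of B. So P causes B.

Items 1 and 2 use O(d⁴) variables, and item 3 uses O(d) windows. Taking k = ⌈√(log₂ n)⌉ in Lemma 12 gives O(d² log n / log log n) variables per window. The bound in terms of Δ follows from the second statement of that lemma. Q.E.D.

## A.5 Lower Bounds

**Proof of Theorem 4.** The vertices are 1,…,n. The edges are i → i + 1 and i → ki + r for 0 ≤ r < k, whenever the target is at most n. Every vertex has at most two parents. *Level g*, for 0 ≤ g ≤ k + 1, consists of the vertices i with kᵍ ≤ i < kᵍ⁺¹.

Let A = k and B = n. The triple 1 → k ← k − 1 is an unshielded collider, and i − 1 is not adjacent to i + 1 for i ≥ k. So R1 orients k → k + 1 → … → n, and it is entailed that A causes B.

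Let **S** contain A and B and have at most k members. It misses one of the levels 2,…,k entirely. Call that level *middle*, the lower levels *early*, and the higher levels *late*. Form G′ by deleting all edges from early to middle vertices. For each early X, add a new latent parent ε_X of both X and the first middle vertex. Then A does not cause B in G′.

We check that G′ is a rival for **S**. Consider a statement X ⊥ Y | **Z** in **S**. If it mentions only early vertices, it has the same truth value in G and G′, since each ε_X then acts only as private noise.

Otherwise, compare the two undirected graphs given by (F1). Both contain the middle level and all late vertices up to the largest one mentioned. They have the same edges at late vertices, and the other ends of those edges are middle or late.

In both graphs, the vertices that are neither late nor in **Z** form a connected set. The middle level is a path that avoids **Z**. In G′, each early vertex is joined to that level through its new parent. In G, each early vertex has k children in the next level, and |**Z**| < k, so it has a directed path to the middle level that avoids **Z**.

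Deleting **Z** and contracting this connected set therefore gives the same graph in both cases. So the statement has the same truth value in G and G′. Q.E.D.

**Proof of Theorem 5.** Let n = 2m − 1, and order the vertices E₁,W₁,E₂,W₂,…,Wₘ₋₁,Eₘ. Each Wᵢ is a child of all earlier vertices, and Eᵢ₊₁ is a child of Eᵢ and Wᵢ only. The triple E₁ → W₃ ← E₃ is unshielded, and R1 then orients W₃ → E₄ → … → Eₘ. Take A = W₃ and B = Eₘ.

By (F1), a statement X ⊥ Y | **Z** holds exactly when the last variable it mentions is some Eⱼ ∈ {X,Y}, and **Z** contains Eⱼ₋₁ and Wⱼ₋₁. Call j its *level*.

Fix j with 4 ≤ j ≤ m, and call the vertices before Eⱼ early. Form G′ by deleting all edges from early vertices to the others. For each early X, add a latent parent of X, of Eⱼ, and of every Wᵢ with i ≥ j. Then A does not cause B in G′.

Statements about early vertices alone keep their truth values. If the last variable mentioned is Eⱼ, or Wᵢ with i ≥ j, the statement fails in G′. This is because, in the graph given by (F1), every two measured vertices are joined directly or through latent vertices alone. If the last variable is Eᵢ₊₁ with i ≥ j, the same is true of all measured vertices except Eᵢ₊₁, whose only neighbors are Eᵢ and Wᵢ.

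So G′ has exactly the independencies of G whose level is not j. Any set from which the claim follows must therefore contain an independence of each level 4,…,m. There are (n − 5)/2 such levels. Q.E.D.

**Optimality in Theorem 1.** For (a), take X₁ → C ← X₂ and C → A, in which C → A is oriented by R1. The graph with A → C, and with X₁ and X₂ both parents of A and of C, has only the independence X₁ ⊥ X₂. The graph A → C → X₁ → X₂ with C → X₂ has exactly the remaining independencies. A causes C in both, so no single independence suffices.

For (b), let ↔ stand for a latent common parent. Take D → X → Y, with Wᵢ ↔ D and Wᵢ ↔ Y for i = 1, 2. R0 places arrowheads at D, and two applications of R1 make X → Y firm. The independencies are of three kinds:

(α) W₁ ⊥ W₂;

(β) Wᵢ ⊥ X given D, with or without the other W;

(γ) D ⊥ Y | X.

Each of the following graphs has exactly two of these kinds, and in none of them does X cause Y.

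- Without (α): X ↔ Y, X → D, D → Wᵢ, W₁ ↔ W₂ and Wᵢ ↔ Y.
- Without (β): X ↔ Y and X → D, with each Wᵢ a spouse of D, X and Y.
- Without (γ): Wᵢ ↔ D → X, with Y a spouse of all four other vertices.

Hence an independence of each kind is needed. Q.E.D.
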